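# Short Proofs of Consistency for Four-taxon Species Trees: SVDQuartets at Generic Parameters, and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract–** Wascher and Kubatko proved consistency theorems for two estimators of a four-taxon species tree under the multispecies coalescent, SVDQuartets and maximum likelihood. We give short, self-contained proofs of both, in their setting of a clock-like tree, constant population size and time-reversible substitution with finitely many rate classes. The SVDQuartets theorem requires the flattenings of the two invalid splits to have rank greater than 10, which was known for generic parameters. By counting histories with a single substitution, we show that for any values of the other parameters this holds for all mutation rates outside a discrete set. Whenever it holds, the error probability from $N$ independent sites is $O(1/N)$. There are no exceptional rates under JC69 or F81, or for the symmetric species tree; in the remaining case we do not decide whether any exist. When the population size and substitution parameters are known, maximum likelihood is strongly consistent and converges at rate $N^{-1/2}$.

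---

Under the multispecies coalescent (MSC), different sites in a genome may evolve along different gene trees, so the distribution of site patterns is a complicated mixture. SVDQuartets (Chifman and Kubatko, 2014) avoids computing this mixture. It arranges the observed pattern frequencies into three matrices and asks which is closest to having low rank. The main theorem of Wascher and Kubatko (2018, Theorem 0.4 and Corollary 0.7) says that this method is consistent, with scores that converge at rate $N^{-1/2}$. Their Theorem 0.3 gives consistency of maximum likelihood (ML).

Their SVDQuartets proof combines singular value perturbation with the central limit theorem. It takes from Chifman and Kubatko (2015) the harder fact that only the correct matrix has low rank. That fact is established there, through explicit site pattern formulas, for *generic* parameters. Genericity is therefore an implicit hypothesis of the consistency theorem.

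The simplest earlier proof we know is due to Allman et al. (2023, Theorems 3.3–3.5), who make this hypothesis explicit. They factor the matrix for a Jukes–Cantor tree without a coalescent, approach that tree from within the model, and extend the conclusion to generic parameters by assuming that the model is jointly analytic in all its parameters. This last property needs an argument of its own. Long and Kubatko (2019, Section 3.1) explain the difficulty and prove it near generic points of the GTR model.

Here we vary only the mutation rate. When it is small, the relevant matrix reduces to six $2\times2$ blocks that can be read off the gene tree. One-variable analyticity and Markov's inequality then finish the proof. We first fix notation.

Let $S$ be a rooted binary ultrametric species tree on taxa $1,2,3,4$, with positive branch lengths, and let $\tau_{ab}$ be the divergence time of species $a$ and $b$. We label the taxa so that $S$ is either the symmetric tree $((1,2),(3,4))$ or the asymmetric tree $(((1,2),3),4)$. In both cases the *valid* split is $12|34$.

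A site is generated as in Chifman and Kubatko (2015).

1. One lineage is sampled from each species. Going back in time, each pair of lineages in the same population coalesces at rate $2/\theta$. This produces a gene tree.
2. An independent rate $\rho\ge0$ is drawn. It takes finitely many values and is positive with positive probability.
3. A root state is drawn from $\pi$ and evolves along the gene tree with rate matrix $\mu\rho Q$. Here $\mu>0$ is the mutation rate, and $\pi_xq_{xy}=\pi_yq_{yx}>0$ for distinct nucleotides $x,y$.

This includes GTR+I+$\Gamma$ with discrete gamma rates, and its submodels. By reversibility, $Q$ is diagonalizable with real eigenvalues $-\lambda_k\le0$, and the root of the gene tree can be ignored.

Let $p$ be the distribution of the site pattern $(X_1,X_2,X_3,X_4)$. All 256 of its entries are positive. Let $\hat p$ be the vector of pattern frequencies in $N$ independent sites, called *coalescent independent sites* (CIS).

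The flattening $Flat_{ab|cd}(p)$ is the $16\times16$ array of the entries of $p$, with rows indexed by $(X_a,X_b)$ and columns by $(X_c,X_d)$. For a matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_{16}$, put

$$
s(A)=\Big(\sum_{k=11}^{16}\sigma_k^2\Big)^{1/2}=\min_{\operatorname{rank}B\le10}\|A-B\|_F. \tag{1}
$$

The second equality is the theorem of Eckart and Young (1936). SVDQuartets selects the split with the smallest score $SVD(L_1|L_2)=s\big(Flat_{L_1|L_2}(\hat p)\big)$.

## Coalescent Independent Sites

### Consistency and Rate for Maximum Likelihood

The usual obstacle for ML is that tree space is not compact. Wascher and Kubatko (2018) overcome it by adapting the gene tree proof of Truszkowski and Goldman (2016). We also use pairwise comparisons, but first bound the error in the fitted pattern distribution with the standard Hellinger inequality for ML (see van de Geer, 2000). That bound needs no compactness.

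As in Wascher and Kubatko (2018), the likelihood is maximized over topologies and speciation times. The distance between two trees is the largest difference in leaf-to-leaf path length, $D(S^*,S)=2\max_{a,b}|\tau^*_{ab}-\tau_{ab}|$.

**Theorem 0.1 (Consistency of ML).** *Suppose that $\theta$, $\mu$, $Q$ and the distribution of $\rho$ are known. Let $S_N^*$ be an ML tree for $N$ CIS, or any ultrametric tree whose likelihood is at least that of $S$. Then $D(S_N^*,S)\to0$ with probability 1, and $D(S_N^*,S)=O_p(N^{-1/2})$.*

*Proof.* Let $p^*$ be the pattern distribution of $S_N^*$, and put

$$
H^2=\sum_i\big(\sqrt{p_i^*}-\sqrt{p_i}\big)^2,\qquad \chi^2=\sum_i\frac{(\hat p_i-p_i)^2}{p_i}.
$$

Then $\chi\to0$ almost surely, and $\mathbb E\chi^2=255/N$. The likelihood assumption, the bound $\frac12\log u\le\sqrt u-1$ and Cauchy–Schwarz give

$$
0\le\sum_i\hat p_i\Big(\sqrt{p_i^*/p_i}-1\Big)
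=\sum_i\frac{\hat p_i-p_i}{\sqrt{p_i}}\big(\sqrt{p_i^*}-\sqrt{p_i}\big)-\frac{H^2}{2}
\le\chi H-\frac{H^2}{2}.
$$

Thus $H\le2\chi$. Cauchy–Schwarz also gives $\frac12\sum_i|p_i^*-p_i|\le H$, so the probabilities of any event under $p^*$ and $p$ differ by at most $2\chi$.

Consider the event $X_a=X_b$. Lineages $a$ and $b$ coalesce at time $\tau_{ab}+W$, where $W$ is exponential with mean $\theta/2$. The event therefore has probability $h(\tau_{ab})$, where

$$
h(t)=\mathbb E\sum_x\pi_x\big(e^{2\mu\rho(t+W)Q}\big)_{xx}=\sum_kw_k\,\mathbb E\,e^{-2\mu\rho\lambda_k(t+W)}.
$$

Here $w_k=\sum_x\pi_xU_{xk}^2>0$, with $U$ an orthogonal matrix diagonalizing the symmetric matrix $\operatorname{diag}(\pi)^{1/2}Q\operatorname{diag}(\pi)^{-1/2}$.

The function $h$ is the same for every tree. Some $\lambda_k$ is positive, so $h$ is strictly decreasing with a continuous negative derivative on $(0,\infty)$. Since $|h(\tau^*_{ab})-h(\tau_{ab})|\le2\chi$, there is a constant $K$ such that $|\tau^*_{ab}-\tau_{ab}|\le K\chi$ whenever $\chi$ is small enough. Both claims follow. □

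### Consistency and Rate for SVDQuartets

Let $\gamma$ be the smaller of the values $s\big(Flat_{L_1|L_2}(p)\big)$ for the two invalid splits. Thus $\gamma>0$ exactly when both invalid flattenings have rank greater than 10. This is the condition that Wascher and Kubatko (2018) take from Chifman and Kubatko (2015).

**Theorem 0.2 (Consistency of SVDQuartets).** *Consider $N$ CIS from the model above.*

*(a) For each split, $\mathbb E\big[SVD(L_1|L_2)-s(Flat_{L_1|L_2}(p))\big]^2\le1/N$. In particular, the scores converge at rate $O_p(N^{-1/2})$.*

*(b) If $\gamma>0$, the valid split is the unique minimizer of the score with probability at least $1-4/(N\gamma^2)$.*

*(c) Fix all parameters except $\mu$. Then $\gamma>0$ for every $\mu$ outside a set that is finite in each bounded interval. In particular, SVDQuartets is consistent outside a set of parameters of Lebesgue measure zero.*

Parts (a) and (b) give the conclusions of Wascher and Kubatko (2018) wherever their rank condition holds. Part (c) proves that condition, in a form stronger than genericity. The work is in the following lemma.

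**Lemma 0.3.** *Fix all parameters except $\mu$. The valid flattening of $p$ has rank at most 10. The other two have rank at least 12 for every $\mu$ outside a set that is finite in each bounded interval.*

*Proof.* The model is unchanged when taxa 1 and 2 are exchanged. So rows $xy$ and $yx$ of $Flat_{12|34}(p)$ coincide, leaving at most 10 distinct rows. Also $Flat_{14|23}(p)$ is the transpose of $Flat_{13|24}(p)$, so it suffices to treat the latter. Let $M(\mu)$ be its $12\times12$ submatrix of patterns with $X_1\ne X_3$ and $X_2\ne X_4$.

*Small mutation rates.* The total length of the gene tree has finite second moment, so two or more substitutions occur with probability $O(\mu^2)$. A single substitution makes $X_1\ne X_3$ and $X_2\ne X_4$ only if it lies on both the path from 1 to 3 and the path from 2 to 4. It must then lie on the internal edge of an unrooted gene tree with split $12|34$ or $14|23$. The first case contributes to entries $(xy,xy)$ and the second to entries $(xy,yx)$.

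Write $\ell$ for the length of the internal edge. As $\mu\to0$, it follows that $M(\mu)/\mu$ tends to a block diagonal matrix with one block for each pair $\{x,y\}$, namely

$$
\pi_xq_{xy}\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix},
\qquad
\alpha=\mathbb E\big[\rho\ell\,\mathbf 1_{12|34}\big],\quad
\beta=\mathbb E\big[\rho\ell\,\mathbf 1_{14|23}\big]. \tag{2}
$$

Let $C$ be the event that some coalescence occurs before time $\tau_{13}$. Off $C$, lineages 1 and 3 enter the same population uncoalesced and are exchangeable, so the contributions to $\alpha$ and $\beta$ are equal. On $C$, which has positive probability, the gene tree has split $12|34$. Hence $\alpha>\beta\ge0$, and $\det M(\mu)\ne0$ for all sufficiently small $\mu>0$.

*Other mutation rates.* Diagonalize $Q$. Given the gene tree and $\rho$, a pattern probability is a finite linear combination of terms $e^{-\mu T}$ with $T\ge0$, whose coefficients depend only on $Q$ and the gene tree topology. After averaging, each entry of $M(\mu)$ is a linear combination of Laplace transforms of finite measures on $[0,\infty)$. So $\det M(\mu)$ is analytic on $(0,\infty)$. It has no zeros near 0, and therefore only finitely many in each bounded interval. □

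*Proof of Theorem 0.2.* Put $\Delta=\|\hat p-p\|_2$, so that

$$
\mathbb E\Delta^2=\frac1N\sum_ip_i(1-p_i)\le\frac1N. \tag{3}
$$

Flattening only rearranges entries, and by (1), $s$ is the distance to a fixed set. Hence every score is within $\Delta$ of its value at $p$, which gives (a).

By Lemma 0.3, the valid split has score at most $\Delta$, while the others have scores at least $\gamma-\Delta$. The valid split is thus the unique minimizer unless $\Delta\ge\gamma/2$. Markov's inequality and (3) give (b).

The first claim of (c) is Lemma 0.3, and the second follows from it by Fubini's theorem. □

Several ingredients are known. The symmetry argument for rank at most 10 is due to Chifman and Kubatko (2015). Reading the score as a distance goes back to Eriksson (2005). Low-mutation expansions under the MSC were used by Roch and Steel (2015), and $\alpha>\beta$ is the inequality behind the success of parsimony on unrooted quartets (see Rickert et al., 2024). Our contribution is to obtain the rank condition from the blocks (2).

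### Cases with No Exceptional Rates

The proof of Theorem 0.2 is complete. The following supplement removes the exceptional set in two cases, including the JC69 model used in the simulations of Wascher and Kubatko (2018).

**Proposition 0.4.** *We have $\gamma>0$ for all parameter values if either (i) $q_{xy}=\pi_y$ for $x\ne y$, which is the F81 model and includes JC69, or (ii) $S$ is symmetric.*

*Proof.* The matrix $Flat_{13|24}(p)$ represents the bilinear form

$$
B(f,g)=\mathbb E\big[f(X_1,X_3)\,g(X_2,X_4)\big].
$$

(i) Realize the substitution process by placing Poisson marks on the gene tree at rate $\mu\rho$ and redrawing the state from $\pi$ at each mark. Group together leaves joined by unmarked paths. Different groups receive independent states with distribution $\pi$. Leaves $a$ and $b$ share a group with probability $c_{ab}=\mathbb E\,e^{-2\mu\rho(\tau_{ab}+W)}$, which is strictly decreasing in $\tau_{ab}$.

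Let $\mathcal A\subset L^2(\pi\otimes\pi)$ be the 7-dimensional space of functions $u(x)+v(y)$. Take an orthonormal basis $1,u_1,u_2,u_3$ of $L^2(\pi)$. In the basis $1,u_k(x),u_k(y)$ of $\mathcal A$, the form $B$ has one block $(1)$ and three blocks

$$
\begin{pmatrix}c_{12}&c_{14}\\c_{23}&c_{34}\end{pmatrix}.
$$

These are nonsingular because $\tau_{12}<\tau_{23}$ and $\tau_{34}\le\tau_{14}$.

Let $\mathcal Z$ be the space of functions orthogonal to $\mathcal A$ that vanish on the diagonal. Its dimension is at least $16-7-4=5$. For $f\in\mathcal Z$, a grouping contributes nothing to $B(f,g)$ if it joins 1 to 3, or if it leaves either of them alone. Only the groupings $12|34$ and $14|23$ remain. If their probabilities are $\alpha'$ and $\beta'$, then

$$
B(f,g)=\alpha'\langle f,g\rangle+\beta'\langle f^{\mathsf T},g\rangle,\qquad f^{\mathsf T}(x,y)=f(y,x).
$$

Off the event $C$ of Lemma 0.3, the two groupings are equally likely. On $C$, the first has positive probability and the second is impossible. So $\alpha'>\beta'$.

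It follows that $B(f,f)>0$ for nonzero $f\in\mathcal Z$, and that $B(\mathcal Z,\mathcal A)=0$. On $\mathcal A\oplus\mathcal Z$ the form is block triangular with nonsingular diagonal blocks, so its rank is at least 12.

(ii) Condition on $\rho$ and on the history of the gene tree below the root of $S$. If 1 and 2 have coalesced, attach $k$ leaves instead of two to their common ancestor. Otherwise, let $k$ lineages instead of two pass uncoalesced into the root population. Do the same for 3 and 4.

Pairing leaves from the two sides gives exchangeable pairs of states $Z_1,\dots,Z_k$. A subsample of Kingman's coalescent is again Kingman's coalescent, so $(Z_1,Z_2)$ has the conditional distribution of $((X_1,X_3),(X_2,X_4))$. Now

$$
0\le\mathbb E\Big(\sum_if(Z_i)\Big)^2=k\,\mathbb Ef(Z_1)^2+k(k-1)\,\mathbb E\big[f(Z_1)f(Z_2)\big].
$$

Letting $k\to\infty$ shows that the conditional value of $B(f,f)$ is nonnegative.

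With positive probability, $\rho>0$ and both pairs coalesce below the root. The conditional value is then $\mathbb E\big[((P\otimes P')f)(Y,Y')^2\big]$, where $Y,Y'$ are the states at the two common ancestors and $P,P'$ are the transition matrices on the edges below them. These matrices are invertible and $(Y,Y')$ has full support, so the value is positive for $f\ne0$. Hence $B$ has rank 16. □

## Multilocus Data

The sampling scheme enters Theorem 0.2 only through (3). Suppose that $N$ independent loci give pattern frequency vectors $\hat p^{(1)},\dots,\hat p^{(N)}$, each with mean $p$, with arbitrary dependence among the sites of a locus. Let $\hat p=\sum_jv_j\hat p^{(j)}$, for fixed nonnegative weights summing to 1. A probability vector has Euclidean norm at most 1, so

$$
\mathbb E\Delta^2=\sum_jv_j^2\,\mathbb E\|\hat p^{(j)}-p\|_2^2\le\sum_jv_j^2.
$$

Theorem 0.2 therefore holds with $\sum_jv_j^2$ in place of $1/N$. Equal weights give the same bounds as for CIS. Pooling all sites, with $n_j$ sites at locus $j$, gives consistency whenever $\gamma>0$ and $\sum_jn_j^2/(\sum_jn_j)^2\to0$.

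## Discussion

The proof of Theorem 0.2 needs no formulas for site pattern probabilities, no singular value perturbation bounds and no central limit theorem. Compared with Allman et al. (2023), it also needs no auxiliary model, no factorization of flattenings and no analyticity in several variables. Their approach does apply to a wider class of models than the one considered here.

Varying only $\mu$ also says more about the exceptional set. A statement about generic GTR parameters does not by itself cover a particular rate matrix or species tree. Theorem 0.2 covers every one of them, at all sufficiently small mutation rates and at all but isolated larger ones.

For the asymmetric tree with a rate matrix outside F81, we have not shown that the exceptional set is empty. The earlier proofs discussed above leave this open as well.
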